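# On a dominance theorem for a bounded normal mean: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X\sim N(\mu,1)$ with $|\mu|\le m$, and let the loss be $F(|d-\mu|)$, where $f=F'$ is continuous on $[0,2m]$, vanishes at $0$, and is positive and differentiable on $(0,2m)$. Suppose that $\log f$ is concave with a convex derivative on $(0,2m)$, and that $f'(m)\ge mf(m)$. We give a short, self-contained proof that the Bayes estimator for the uniform prior on $\{-m,m\}$ then has strictly smaller risk than the maximum likelihood estimator at every $\mu$. The dominance theorem is due to Marchand, Perron and Yadegari (2017). Their statement asks for the convexity only on $(0,m]$, but their proof uses it on $(0,2m)$, and we show that the statement with the shorter range is false.

**MSC 2020 subject classifications:** Primary 62C15; secondary 62F10, 62F15, 62F30.

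**Keywords and phrases:** Bayes estimator, bounded mean, dominance, logconcavity, maximum likelihood, reflected normal loss.

**Contents.** 1. Introduction. 2. Notation and preliminary identities. 3. Main results. 4. Examples. 5. Concluding remarks.

## 1. Introduction

We observe $X\sim N(\mu,1)$ and know that $\mu\in[-m,m]$ for a given $m>0$. Any other known variance reduces to this case by rescaling. An estimate $d\in[-m,m]$ incurs the loss $F(|d-\mu|)$, where $F$ is strictly increasing and absolutely continuous on $[0,2m]$, with $F(0)=0$ and $f=F'$. We compare the risks $R(\mu,\delta)=E_\mu F(|\delta(X)-\mu|)$ of two estimators. The first is the maximum likelihood estimator
$$\delta_{\rm mle}(x)=\min(|x|,m)\,\mathrm{sgn}(x).$$
The second is the Bayes estimator $\delta_{BU}$ for the prior with mass $1/2$ at each of $\pm m$.

Under squared error loss, Casella and Strawderman (1981) proved that $\delta_{BU}$ dominates $\delta_{\rm mle}$ for $m\le1$. Moors (1985) and Marchand and Perron (2001) obtained improvements on $\delta_{\rm mle}$ by conditioning on $|X|$. The loss matters: Iwasa and Moritani (1997) showed that $\delta_{\rm mle}$ is admissible for $F(t)=t$ and inadmissible for $F(t)=t^s$ with $s>1$.

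General losses were treated by Marchand, Perron and Yadegari (2017), hereafter MPY. Their main result, Theorem 3.4, takes $f$ twice differentiable with $f(0)=0$, and assumes:

- **(C1)** $f$ is logconcave on $[0,2m]$;
- **(C2)** $f(\lambda-y)/f(\lambda+y)$ is nonincreasing in $y\in[0,\lambda]$ for each $\lambda\in(0,m]$;
- **(C3)** $(\log f)'$ is convex.

It concludes that $\delta_{BU}$ dominates $\delta_{\rm mle}$ when $m\le c_0$, where $c_0$ is the unique root of $cf(c)/f'(c)=1$.

The range in (C3) needs a correction. It is printed as $(0,m]$. However, MPY's display (3.6)–(3.7) compares $(\log f)''$ at points on both sides of $m$, and so uses convexity on $(0,2m)$. Proposition 3.1 below shows that the theorem is false with the printed range. We therefore prove it with the range $(0,2m)$. Section 4 covers every loss to which MPY apply it.

The proof in MPY, the only one we know at this generality, has four stages:

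1. Find the best equivariant estimator for each subproblem $|\mu|=\lambda$.
2. Show that these implicitly defined estimators are monotone in $\lambda$ and in the observation.
3. Derive a complete class theorem.
4. Differentiate the implicit equation for $\delta_{BU}$ twice, to show that $\delta_{BU}$ is concave on $(0,\infty)$ and hence shrinks $\delta_{\rm mle}$.

Our proof needs none of these stages. Although $\delta_{BU}$ has no closed form in general, its inverse is the explicit function
$$\kappa(y)=\frac1{2m}\log\frac{f(m+y)}{f(m-y)},\qquad |y|<m. \tag{1.1}$$
In terms of $\kappa$, shrinkage is the midpoint inequality for a convex function, and the risk comparison is one chain of inequalities.

We retain two ideas from earlier work. The pairing of $x$ with $-x$ is due to Moors (1985). The use of logconcavity to compare an interior parameter value with the boundary comes from Lemma 3.1 of MPY, whose first-order equation (3.2) also underlies (1.1). No result of these papers is assumed.

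Section 2 records two identities, and Section 3.1 contains the whole proof. The counterexample is in Section 3.2. Section 3.3 gives short proofs of companion results for arbitrary $m$, and Section 4 treats specific losses.

## 2. Notation and preliminary identities

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and write $h=\log f$. For $0\le\mu\le m$, $|y|\le m$ and real $x$, put
$$Q_\mu(y,x)=F(|\mu-y|)+e^{-2\mu x}F(|\mu+y|).$$
Since $\phi(x+\mu)=e^{-2\mu x}\phi(x-\mu)$, the estimate $\delta_{BU}(x)$ minimizes $Q_m(\cdot,x)$, which is proportional to the posterior expected loss.

The risk of an odd estimator $\delta$ is even in $\mu$, so it suffices to consider $\mu\ge0$. Pairing $x$ with $-x$ gives
$$R(\mu,\delta)=\int_0^\infty Q_\mu(\delta(x),x)\,\phi(x-\mu)\,dx. \tag{2.1}$$
If $f$ is positive and continuous on $(0,2m)$, then for $|y|<\mu$,
$$\partial_yQ_\mu(y,x)=f(\mu-y)\Big\{e^{\,h(\mu+y)-h(\mu-y)-2\mu x}-1\Big\}. \tag{2.2}$$

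## 3. Main results

### 3.1. Dominance of the boundary Bayes estimator

**Theorem 3.1.** *Let $f$ be continuous on $[0,2m]$ with $f(0)=0$, and positive and differentiable on $(0,2m)$. Suppose that $h$ is concave and $h'$ is convex on $(0,2m)$, and that $h'(m)\ge m$. Then*
$$R(\mu,\delta_{BU})<R(\mu,\delta_{\rm mle})\qquad\text{for all }\mu\in[-m,m].$$

**Proof.** *Step 1: $\delta_{BU}$ shrinks $\delta_{\rm mle}$.* The function $\kappa$ in (1.1) is odd, and the convexity of $h'$ gives
$$\kappa'(y)=\frac{h'(m+y)+h'(m-y)}{2m}\ \ge\ \frac{h'(m)}m\ \ge\ 1 .$$
As $y\uparrow m$, we have $h(m-y)\to-\infty$. Meanwhile $h(m+y)$ stays bounded below, because the convex function $h'$ is bounded below on $(0,2m)$. Thus $\kappa$ is an increasing bijection of $(-m,m)$ onto $\mathbb R$, with $\kappa(y)\ge y$ for $y\ge0$.

By (2.2), $\partial_yQ_m(y,x)$ has the sign of $\kappa(y)-x$. Hence $\delta_{BU}=\kappa^{-1}$. It follows that $0<\delta_{BU}(x)\le\delta_{\rm mle}(x)$ for $x>0$, and the second inequality is strict for $x\ge m$.

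*Step 2: the shrinkage lowers the risk.* Fix $x>0$ and $\mu\in[0,m]$. By (2.1) and Step 1, it suffices to show that $Q_\mu(\cdot,x)$ is strictly increasing on $[\delta_{BU}(x),m]$. For $y\ge\mu$, both terms of $Q_\mu$ increase strictly with $y$. For $\delta_{BU}(x)<y<\mu$, the concavity of $h$ gives
$$h(\mu+y)-h(\mu-y)\ \ge\ h(m+y)-h(m-y)\ =\ 2m\,\kappa(y)\ >\ 2mx\ \ge\ 2\mu x,$$
so the derivative (2.2) is positive. $\square$

**Remark 3.1.** The hypotheses of MPY, with (C3) on $(0,2m)$, imply those of Theorem 3.1. Since $F$ is strictly increasing, $f$ is positive on a dense set, and hence on all of $(0,2m)$ by (C1). Since $h$ is concave and $h(0+)=-\infty$, we have $h'(0+)=\infty$. If $h'(m)<m$, the equation $h'(c)=c$ would therefore have a root in $(0,m)$, contrary to $m\le c_0$. Condition (C2) and the second derivative of $f$ are not used.

**Remark 3.2.** The convexity of $h'$ and the bound $h'(m)\ge m$ serve only to give $\kappa'\ge1$ and $\kappa(m-)=\infty$. These two properties of $\kappa$ may be assumed in their place.

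### 3.2. The range of the convexity condition

**Proposition 3.1.** *Let $m=1$. There is an infinitely differentiable $f$ with $f(0)=0$ and $c_0>1$ that satisfies* (C1)*,* (C2)*, and* (C3) *on $(0,m]$, and for which $R(0,\delta_{BU})>R(0,\delta_{\rm mle})$.*

**Proof.** Let $q_n$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[1+1/n,\infty)$. Put
$$f_n(t)=(1-e^{-nt})\exp\Big(\int_0^tq_n\Big),\qquad\text{so that}\qquad h_n'(t)=\frac n{e^{nt}-1}+q_n(t).$$
The function $h_n'$ is positive and decreasing, which gives (C2) and (C1). On $(0,1]$ it equals $1+n\sum_{k\ge1}e^{-knt}$, which is convex. Also $h_n'(1)>1$, so the unique root of $h_n'(c)=c$ exceeds $1$.

The corresponding function $\kappa_n$ is an increasing bijection of $(-1,1)$ onto $\mathbb R$, so $\delta_{BU}=\kappa_n^{-1}$ by (2.2). The identity $R(0,\delta)=\int_0^1f_n(y)\,P_0(|\delta(X)|>y)\,dy$ yields
$$R(0,\delta_{BU})-R(0,\delta_{\rm mle})=2\int_0^1f_n(y)\big\{\Phi(-\kappa_n(y))-\Phi(-y)\big\}\,dy .$$
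As $n\to\infty$, $f_n(t)\to e^{\min(t,1)}$ for $t>0$. Hence $\kappa_n(y)\to y/2$ on $(0,1)$. By bounded convergence, the risk difference tends to
$$2\int_0^1e^y\{\Phi(-y/2)-\Phi(-y)\}\,dy>0 .$$
Take $f=f_n$ with $n$ large. $\square$

### 3.3. Intervals of arbitrary length

The next result is not needed for Theorem 3.1. Part (a) contains the inadmissibility assertion of MPY's Corollary 3.2, without their monotonicity condition. It moves boundary values slightly inward, an idea found in Charras and van Eeden (1991). Part (b) gives MPY's projection estimator under logconcavity, without (C2). Its weighted comparison of derivatives is the device used by Quah and Strulovici (2009) for the interval dominance order.

**Theorem 3.2.** *Let $m>0$ be arbitrary.*

**(a)** *Suppose that $F$ has one-sided derivatives $F'(0)=0$ and $0<F'(2m)<\infty$. Then, for small $\varepsilon>0$, $\delta_{\rm mle}$ is dominated by the estimator equal to $(m-\varepsilon)\,\mathrm{sgn}(x)$ for $m\le|x|\le m+1$ and to $\delta_{\rm mle}(x)$ elsewhere.*

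**(b)** *Suppose that $f$ is continuous on $[0,2m]$, with $f(0)=0$, and is positive and logconcave on $(0,2m]$. For $x>0$, let $g(x)$ be the smallest minimizer of $Q_m(\cdot,x)$, so that $g(|x|)\,\mathrm{sgn}(x)$ is a version of $\delta_{BU}$. Then $\min\{g(|x|),|x|\}\,\mathrm{sgn}(x)$ dominates $\delta_{\rm mle}$.*

**Proof.** **(a)** By (2.1), it suffices to show that $\Delta=Q_\mu(m,x)-Q_\mu(m-\varepsilon,x)$ is positive for all $x\in[m,m+1]$ and $\mu\in[0,m]$. If $\mu\le m-\varepsilon/2$, this holds because $|\mu-m+\varepsilon|\le m-\mu$. Otherwise,
$$\Delta\ \ge\ e^{-2m(m+1)}\{F(\mu+m)-F(\mu+m-\varepsilon)\}-F(\varepsilon)\ =\ e^{-2m(m+1)}F'(2m)\,\varepsilon+o(\varepsilon).$$
The error term is uniform in $\mu$, since both arguments inside the braces lie in $[2m-2\varepsilon,2m]$.

**(b)** Fix $x>0$, and drop it from the notation. We have $Q_m(y)>Q_m(-y)$ for $y<0$, and $Q_m'(m)>0$. Hence $0\le g<m$. We claim that $Q_\mu(z)\ge Q_\mu(g)$ for $g\le z\le m$. Since $Q_\mu$ is continuous and increases on $[\mu,m]$, we may assume that $z<\mu$.

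By (2.2) and the concavity of $h$, we have on $[g,z]$
$$Q_\mu'(y)\ \ge\ w(y)\,Q_m'(y),\qquad w(y)=\frac{f(\mu-y)}{f(m-y)}.$$
The weight $w$ is positive, and it is nonincreasing, again by the concavity of $h$. Bonnet's mean value theorem states that, for such a weight and continuous $q$, $\int_g^zwq=w(g)\int_g^\xi q$ for some $\xi\in[g,z]$. Therefore
$$Q_\mu(z)-Q_\mu(g)\ \ge\ w(g)\{Q_m(\xi)-Q_m(g)\}\ \ge\ 0 .$$

At each $x>0$, the proposed estimator either equals $\delta_{\rm mle}(x)$ or equals $g(x)\le\delta_{\rm mle}(x)$. By the claim and (2.1), its risk is nowhere larger than that of $\delta_{\rm mle}$. Its risk is strictly smaller at $\mu=0$, since $g(x)<m=\delta_{\rm mle}(x)$ for $x\ge m$. $\square$

## 4. Examples

**Example 4.1** ($L^s$ loss, $s>1$). For $F(t)=t^s$, the function $h'(t)=(s-1)/t$ is decreasing and convex. Theorem 3.1 gives dominance for $m\le\sqrt{s-1}$. Inverting (1.1) yields $\delta_{BU}(x)=m\tanh\{mx/(s-1)\}$.

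**Example 4.2** (Reflected normal and exponential power losses). Let $F(t)=1-e^{-t^\alpha/2\gamma}$, with $\gamma>0$ and $\alpha>1$. Then
$$h'(t)=\frac{\alpha-1}t-\frac{\alpha\,t^{\alpha-1}}{2\gamma}$$
is decreasing, so Theorem 3.2(b) applies for every $m$. The condition $h'(m)\ge m$ reads
$$2\gamma m^2+\alpha m^\alpha\le2\gamma(\alpha-1). \tag{4.1}$$
For $\alpha\le2$, $h'$ is convex on $(0,\infty)$, and Theorem 3.1 applies under (4.1). For reflected normal loss, $\alpha=2$, the condition is $m\le\sqrt{\gamma/(1+\gamma)}$.

MPY also assert dominance under (4.1) for $2<\alpha\le3$, where they check convexity only on $(0,m]$. That conclusion is correct. Put $u=y/m\in(-1,1)$ and $p=\alpha-1\le2$. The power mean inequality gives
$$\frac{(1+u)^p+(1-u)^p}2\ \le\ (1+u^2)^{p/2}\ \le\ \frac1{1-u^2}.$$
Since $\tfrac12\{(1+u)^{-1}+(1-u)^{-1}\}=(1-u^2)^{-1}$, it follows under (4.1) that
$$\kappa'(y)\ \ge\ \frac{h'(m)}{m(1-u^2)}\ \ge\ \frac1{1-u^2}.$$
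Thus $\kappa'\ge1$ and $\kappa(m-)=\infty$, and Remark 3.2 applies.

**Example 4.3** (Gamma cdf loss). Let $f(t)\propto t^{\alpha-1}e^{-t/\beta}$, with $\alpha>1$ and $\beta>0$. Here $h'(t)=(\alpha-1)/t-1/\beta$ is decreasing and convex. Theorem 3.1 gives dominance for
$$m\le c_0=\frac{\sqrt{1+4\beta^2(\alpha-1)}-1}{2\beta}.$$
This is the root of the equation in MPY's Example 4.4, whose displayed solution has $(\alpha-1)^2$ in place of $\alpha-1$.

## 5. Concluding remarks

The inverse $\kappa$ also explains the hypotheses of the theorem. The inequality $\kappa(y)\ge y$ is equivalent to
$$(f\phi)(m+y)\ge(f\phi)(m-y).$$
The condition $h'(m)\ge m$ says that $f\phi$ has nonnegative slope at $m$, and the convexity of $h'$ extends this local information to every $y\in(0,m)$. The comparison involves values of $f$ on both sides of $m$, which is why convexity on $(0,m]$ alone cannot guarantee it.

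The conditions of Theorem 3.1 are sufficient for dominance. We do not determine the largest $m$ for which $\delta_{BU}$ dominates $\delta_{\rm mle}$ under a given loss.
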